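# Probabilistic Inference with Independence: A Dichotomy and a Complete Logic for Open Universes

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence is the main structural assumption in probabilistic modeling, yet the sum-of-squares logic of expectation does not include it. Ge, Juba and Nilsson asked whether this limitation is inherent. We answer their question for exact inference and for bounded-degree inference.

For exact inference we prove a dichotomy. Fix any pattern of unconditional independence statements, or the conditional independences of any ancestral graph, and impose it on blocks of real variables. If the pattern can be rewritten so that the scopes of its statements are nested, then satisfiable ground knowledge bases have models of polynomial support, and satisfiability is decidable. For *every* other such pattern, satisfiability is undecidable. Two statements suffice for undecidability, even with only unary Boolean relations in an open universe.

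For bounded-degree inference the limitation is not inherent. We give a sound and refutation-complete sum-of-squares logic with independence, hybrid variables and infinitely many objects. At each fixed degree, arity and quantifier rank, it is captured exactly by a semidefinite program of polynomial size.

## 1 Introduction

An agent seldom knows the full distribution governing its environment. More often it knows some rules, some bounds on averages, and that certain quantities have nothing to do with each other. Probability logics accommodate the first two kinds of knowledge, and graphical models are built on the third.

Ge, Juba and Nilsson [2025] proposed a first-order logic for the first two kinds, with discrete and continuous variables and an infinite universe. Its inference method is bounded-degree sum-of-squares. They close by noting that adding independence directly produces an intractable polynomial optimization problem, and they ask whether this is unavoidable.

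We find that exact reasoning with independence can be undecidable, and we determine when. The *scope* of a statement $I\perp J\mid K$ is $I\cup J\cup K$. Our main result, Theorem 4, covers all unconditional patterns and all ancestral graph patterns. It says that reasoning is decidable exactly when the pattern is equivalent to one whose scopes form a chain. Bayesian networks and Markov networks are decidable, even when their continuous conditional distributions are unknown. Each of the following is undecidable:

- the two statements $V_1\perp V_3$ and $V_2\perp V_3$;
- pairwise independence of three blocks;
- the observable independences of $V_1\to V_2\leftarrow H\to V_3\leftarrow V_4$, with $H$ hidden.

Tractability in the proof-theoretic sense survives. We construct a complete logic whose fixed-degree fragments are polynomial-size semidefinite programs (Theorems 5 and 6). A fixed degree captures arbitrarily long equational derivations of bounded width (Theorem 7).

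We draw on three lines of research: finite-support theorems for the decidable side, sums of squares in moment terms for the logic, and symmetry reduction for the infinite universe. The last is needed because the grounding theorem of Ge et al. fails as stated (Example 3).

## 2 Related Work

**Probability logics.** Our language descends from those of Halpern and Pucella [2007] and Juba [2019]. For finitely many Boolean events, independence makes reasoning hard for $\exists\mathbb R$, the class of problems reducible to the existential theory of the reals, but leaves it decidable [Ibeling et al., 2023]. Li [2023] and Kühne and Yashfe [2022] proved conditional independence implication undecidable. There the pattern is the input. Here it is fixed, and we classify the patterns. One of our reductions uses the known device of expressing equality in distribution through independence [Hannula et al., 2019].

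**Graphical models.** The closest predecessor of our finite-support lemma is the bound of Rosset, Gisin and Wolfe [2018] on latent variables. Connected sets were used to describe marginal independence by Drton and Richardson [2008]. Pearl and Wermuth [1994] and Sadeghi [2011] study when a mixed graph is equivalent to a Bayesian network. Our edge replacement is in the style of Zhang and Spirtes [2005]. We know of no earlier link between these graph properties and decidability.

**Other approaches.** For finitely many variables, Klep, Magron and Volčič [2023] give a complete hierarchy for polynomial constraints on moments. Navascués and Wolfe [2020] give a related hierarchy for causal models. Section 5 adopts the algebra of Klep et al. Its symmetry reduction adapts ideas from flag algebras [Razborov, 2007; Raymond et al., 2018; Potechin, 2019].

## 3 Background and Notation

### 3.1 Relational Probability Logic with Independence

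**Language:** Following Ge et al., there are countably infinitely many names. Finitely many are constants and the rest are *generic*. A *renaming* permutes the generic names. Each ground term $R(a_1,\dots,a_r)$ denotes a real random variable. We assume explicit compactness, rescaled so that all terms lie in $[-1,1]$. A relation is *Boolean* if $R^2=R$ is asserted.

**Logical and expectation constraints:** Let $g$ be a rational polynomial in terms, and let $\Xi$ be a Boolean combination of equalities between variables and constants. A logical constraint $\forall\,\Xi\supset g\ge0$ requires every instance satisfying $\Xi$ to hold almost surely. An expectation constraint $\forall\,\Xi\supset e(g)\ge0$ bounds the expected value of every such instance. Both kinds may also be equalities.

**Independence constraints:** We add constraints $\forall\,\Xi\supset\mathcal A\perp\mathcal B\mid C$. Here $C$ is a finite, possibly empty, list of Boolean terms. Each of $\mathcal A,\mathcal B$ is a finite union of families $\{\tau:\Xi'\}$, in which the variables of the term $\tau$ not bound by the outer quantifier range over all names satisfying $\Xi'$. These families may be infinite and real-valued.

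**Example 1.** A local Markov property with unspecified probabilities is expressed by
$$\forall x\quad \mathrm{Sick}(x)\perp\{\mathrm{Sick}(y):y\ne x\}\cup\{\mathrm{Exposed}(y):y\ne x\}\mid \mathrm{Exposed}(x).$$

**Semantics:** A knowledge base $\Delta$ is a finite set of constraints. A model is a joint distribution of the ground terms that satisfies them. The *rank* of $\Delta$ is the largest number of variables under an outer quantifier.

Write $1_c$ for the indicator polynomial of an assignment $c$ to Boolean terms. Moments determine bounded distributions. Hence a ground instance of $\mathcal A\perp\mathcal B\mid C$ holds if and only if
$$e(\alpha\beta 1_c)\,e(1_c)-e(\alpha1_c)\,e(\beta1_c)=0\tag{1}$$
for all assignments $c$ to $C$ and all nonconstant monomials $\alpha$ in $\mathcal A$ and $\beta$ in $\mathcal B$.

### 3.2 Patterns and Ancestral Graphs

**Definition 1.** A *pattern* $\Sigma$ is a set of statements $I\perp J\mid K$, with $I,J,K\subseteq[m]$ disjoint, about random vectors $V_1,\dots,V_m$. It is *unconditional* if every $K$ is empty. It is *nested* if the scopes $I\cup J\cup K$ are linearly ordered by inclusion. Two patterns are *equivalent* if the same distributions satisfy them.

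Consider simple graphs with edges of types $a-b$, $a\to b$ and $a\leftrightarrow b$. Write $a\mathrel{*\!\!\to}b$ for an edge with an arrowhead at $b$. Let $\mathrm{an}(S)$ consist of $S$ and all vertices from which $S$ is reachable along undirected or forward directed edges. The graph is *ancestral* if $a\mathrel{*\!\!\to}b$ implies $b\notin\mathrm{an}(a)$, and no vertex has both an arrowhead and an undirected edge.

A set $Y$ is *closed* if $Y=\mathrm{an}(Y)$. Its *districts* are its components under bidirected edges. Its *augmented graph* consists of the undirected edges in $Y$ and a clique on $D\cup\mathrm{pa}(D)$ for each district $D$, where $\mathrm{pa}$ denotes parents. The pattern of the graph contains $I\perp J\mid K$ whenever $K$ separates $I$ from $J$ in the augmented graph of $\mathrm{an}(I\cup J\cup K)$. We call such patterns *graphical*. They include the patterns induced by Bayesian networks with hidden and selection variables.

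Every graphical pattern comes from a *maximal* ancestral graph, one in which every nonadjacent pair is separated by some set [Richardson and Spirtes, 2002]. Augmented graphs grow with $Y$. So in a maximal graph, $a$ and $b$ are adjacent if and only if they are joined in the augmented graph of $\mathrm{an}(\{a,b\})$.

### 3.3 Moments and Sums of Squares

We use three published results.

**Theorem 1** (Richter [1957]). *The mean of an integrable function from a probability space to $\mathbb R^n$ is a convex combination of at most $n+1$ of its values.*

**Theorem 2** (Putinar [1993], with Kolmogorov extension). *Let $L$ be a linear functional on the polynomials in countably many variables. Suppose that $L(1)=1$, $L(p^2)\ge0$ and $L(p^2(1-x^2))\ge0$ for all polynomials $p$ and variables $x$. Then $L$ is expectation under a probability measure on the cube. If $L(p^2g)\ge0$ for all $p$, then $g\ge0$ almost surely.*

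**Theorem 3** (Stengle [1974]; degree bounds in Lombardi et al. [2020]). *If a polynomial $F$ vanishes on the real solutions of a finite system $\{g_i\ge0,\ F_j=0\}$, then there is an identity*
$$F^{2N}+\sum_\pi\sigma_\pi\pi=\sum_jq_jF_j,$$
*where $\pi$ ranges over products of the $g_i$ and each $\sigma_\pi$ is a sum of squares. The degrees in the identity are bounded in terms of the number of variables and the number and degrees of the given polynomials.*

## 4 The Limits of Exact Reasoning

**Definition 2.** An instance of $\mathrm{SAT}(\Sigma)$ is a finite ground knowledge base of logical and expectation constraints, together with disjoint lists $V_1,\dots,V_m$ of its variables, called *blocks*. Blocks may be empty, and variables may lie outside all blocks. The question is whether some model satisfies $\Sigma$.

**Theorem 4 (Dichotomy).** *Let $\Sigma$ be an unconditional or graphical pattern.*

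1. *If $\Sigma$ is equivalent to a nested pattern, then every satisfiable instance has a model of polynomial support, and $\mathrm{SAT}(\Sigma)\in\exists\mathbb R$.*
2. *Otherwise the complement of the halting problem reduces to $\mathrm{SAT}(\Sigma)$, and some satisfiable instance has no model of finite support.*

### 4.1 Nested Patterns

The first part holds for all nested patterns, including those that condition on continuous variables.

**Lemma 1.** *If $\Sigma$ is nested, a satisfiable instance with $q$ expectation constraints has a model supported on at most $(q+1)^{2^{m+1}}$ points.*

*Proof.* Renumber the blocks so that every scope is an initial segment of $[m]$. Put the remaining variables in a block $V_{m+1}$. We make the blocks finitely supported one at a time.

Suppose that $(V_1,\dots,V_{j-1})$ takes $N$ values in a model $P$. Let $P_v$ be the conditional distribution given $V_j=v$.

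Consider a statement $I\perp J\mid K$ whose scope contains $j$. By symmetry, assume $j\in I\cup K$. For each monomial $g$, fix a bounded version $\kappa_g(V_K)$ of $E[g(V_J)\mid V_K]$. The statement gives
$$E\big[f(V_{I\cup K})\,(g(V_J)-\kappa_g(V_K))\big]=0\tag{2}$$
for every bounded measurable $f$. We may multiply $f$ by any bounded function of $V_j$. Hence, for almost every $v$, equation (2) holds under $P_v$ for all of the countably many pairs of monomials $f,g$.

These equations are linear in the distribution, so they hold under any finite mixture of such $P_v$. They say that $E[g(V_J)\mid V_{I\cup K}]$ depends only on $V_K$. Thus the mixture satisfies the statement.

Restrict to a set of $v$ of full measure on which this holds for every statement whose scope contains $j$. Require also that $P_v$ satisfies the logical constraints, has $V_j=v$, and is concentrated on the $N$ old values. By Theorem 1, some mixture of at most $q+N$ of these $P_v$ preserves the $q$ constrained expectations and the law of $(V_1,\dots,V_{j-1})$.

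A statement whose scope omits $j$ concerns only that law, so it is preserved too. The mixture is therefore a model in which $(V_1,\dots,V_j)$ takes $N'\le N(q+N)$ values. Since $q+N'\le(q+N)^2$ and initially $N=1$, the bound follows. ∎

For fixed $\Sigma$, we can now quantify existentially over polynomially many points, their weights, and indicators of which points agree on which blocks. All constraints become polynomial conditions on these unknowns. This proves part 1.

### 4.2 Simulating a Counter Machine

A *closed condition* is a finite disjunction of systems of non-strict rational linear inequalities. Logical constraints can impose it. Introduce Boolean variables $y_i$ outside all blocks, and assert $\sum_i y_i=1$ and $y_i\ell\ge0$ for each inequality $\ell\ge0$ of the $i$th system. We encode $\mathbb Z_3$ as $\{-1,0,1\}$. Expectation constraints can make finitely many $\mathbb Z_3$-valued variables jointly uniform.

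Halting of two-counter machines is undecidable [Minsky, 1967]. Given such a machine $M$, encode a configuration as $(r,2^{-n_1},2^{-n_2})$, where the rational $r\in[0,1]$ names the state. Let $z_0,z_1,\dots$ encode the run.

Increments and decrements halve and double a coordinate. A zero test distinguishes "$=1$" from "$\le\frac12$". So there is a closed condition $\mathrm{Step}(z,z')$ such that $\mathrm{Step}(z_i,z')$ holds exactly when $z_i$ is not halting and $z'=z_{i+1}$.

**Lemma 2.** *From $M$ one can compute a closed condition $\Gamma(X,X',B)$, with $B\in\mathbb Z_3$, with the following property. The machine runs forever if and only if $\Gamma$ holds almost surely in some distribution in which $B$ is uniform, $B\perp X$ and $B\perp X'$.*

*Proof.* Let $X=(z,s)$ and $X'=(z',s')$, where $s,s'$ are bits. The condition is that one of the following holds:

- $B=0$ and $X'=X$;
- $B=1$, $z'=z$ and $s'=1-s$;
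- $B=2$, $s=0$ and $z'=z_0$;
- $B=2$, $s=1$ and $\mathrm{Step}(z,z')$.

Suppose the distribution exists. Conditioning on $B$ changes neither the law of $X$ nor that of $X'$. The case $B=0$ shows that these laws agree. The case $B=1$ then shows that $s$ is a fair bit independent of $z$. The case $B=2$ gives $\Pr[z=z_0]\ge\frac12$.

If $\Pr[z=z_i]>0$, then the event $z=z_i$, $s=1$, $B=2$ has positive probability. So $z_i$ is not halting, and $\Pr[z=z_{i+1}]>0$. By induction, $M$ runs forever.

Conversely, suppose $M$ runs forever. Draw $i\ge0$ with probability $2^{-i-1}$, put $z=z_i$, and draw $s$ and $B$ uniformly and independently. Define $X'$ by the rules above, using a fresh fair bit $s'$ when $B=2$. Since $s(i+1)$ has the same law as $i$, the law of $X'$ is the same for all three values of $B$. ∎

**Lemma 3.** *Fix $\ell\ge3$. From $M$ one can compute a ground knowledge base with $\ell$ blocks that has a model in which every $\ell-1$ blocks are mutually independent if and only if $M$ runs forever.*

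*Proof.* The blocks are $(x_1,t,z)$, $(x_2,t',z')$, $x_3,\dots,x_\ell$, with all coordinates in $[0,1]$. We use the Bernoulli polynomials
$$b_2(x)=\tfrac16-x(1-x),\qquad b_4(x)=x^2(1-x)^2-\tfrac1{30}.$$
Impose that $x_1+\dots+x_\ell$ is an integer. Impose also the following constraints, and their copies with the first two blocks exchanged:

1. $e(b_2(x_1))=e(b_4(x_1))=0$;
2. $t/2\le x_1\le t$;
3. either $t\le\frac12$, or $t=1$ and $z=z_0$;
4. either $t'\le t/4$, or $t'\ge t$, or $t'=t/2$ and $\mathrm{Step}(z,z')$.

If $M$ runs forever, choose the $x_j$ uniformly subject to having an integer sum. Set $(t,z)=(2^{-i},z_i)$ when $x_1\in(2^{-i-1},2^{-i}]$, and likewise for the second block. This is a model as required.

Conversely, take such a model. We first show that $x_1$ is uniform. For $n\ge1$, the variables
$$\alpha=\exp(2\pi\mathrm i nx_1),\quad \beta=\exp(2\pi\mathrm i nx_2),\quad \gamma=\exp\big(2\pi\mathrm i n(x_3+\dots+x_\ell)\big)$$
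are pairwise independent and have product $1$. Thus each of $|E\alpha|,|E\beta|,|E\gamma|$ is the product of the other two. This forces $|E\alpha|\in\{0,1\}$.

If $x_1$ is not uniform, take the least $n$ with $|E\alpha|=1$. Then $nx_1\equiv\theta\pmod 1$ for a constant $\theta\in[0,1)$. The lower Fourier coefficients vanish, so modulo $1$ the variable $x_1$ is uniform on the points $(\theta+j)/n$, $0\le j<n$.

Both Bernoulli polynomials satisfy $b_k(0)=b_k(1)$, so their multiplication formula gives $E\,b_k(x_1)=n^{-k}b_k(\theta)$. But $b_2(\theta)=0$ implies $b_4(\theta)=\frac1{36}-\frac1{30}\ne0$. This contradicts constraint 1. Hence $x_1$ is uniform, and so is $x_2$.

Let $E_i$ be the event $(t,z)=(2^{-i},z_i)$, and define $E_i'$ likewise. Constraints 2 and 3 give $E_0$ and $E_0'$ positive probability.

Suppose $\Pr[E_i]>0$. By independence, $E_i$ occurs together with $2^{-i-2}<x_2<2^{-i-1}$ with positive probability. On this event $t/4<t'<t$. Constraint 4 then shows that $z_i$ is not halting and that $E'_{i+1}$ occurs. The same holds with the blocks exchanged, so $M$ runs forever. ∎

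In both lemmas, every configuration of the run receives positive probability. A machine that counts upward forever therefore gives a satisfiable instance with no model of finite support. It remains to embed one of the two constructions in every pattern covered by part 2. Blocks not mentioned in an embedding are empty.

### 4.3 Unconditional Patterns

Let $\Sigma$ be unconditional. Call a nonempty $S\subseteq[m]$ *linked* if, for every statement $I\perp J$ in $\Sigma$ with $S\subseteq I\cup J$, either $S\subseteq I$ or $S\subseteq J$. Singletons are linked, and so is the union of two intersecting linked sets. Thus every set is partitioned into its maximal linked subsets, which we call its *parts*.

**Lemma 4.** *A distribution satisfies $\Sigma$ if and only if the parts of every set are mutually independent.*

*Proof.* Assume $\Sigma$ and induct on the size of $S$. If $S$ is not linked, some statement splits it into nonempty independent sets $S\cap I$ and $S\cap J$. The parts of $S$ are the parts of these two sets, so induction applies. Conversely, if $I\perp J$ is in $\Sigma$, each part of $I\cup J$ lies in $I$ or in $J$. ∎

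*Proof of Theorem 4(2) for unconditional patterns.* Let $H$ be the graph whose edges are the linked pairs. Every set connected in $H$ is linked. We give reductions for three configurations, and then show that one of them must occur.

**(A)** *There are an edge $uv$ and a nonempty set $W$, disjoint from $\{u,v\}$, such that $W\cup\{u,v\}$ is linked but neither $W\cup\{u\}$ nor $W\cup\{v\}$ is linked.*

Put $V_u=X$, $V_v=X'$, and $V_w=t_w\in\mathbb Z_3$ for $w\in W$. Require the $t_w$ to be jointly uniform, and impose $\Gamma$ with $B=\sum_w t_w$.

Some part $W'$ of $W\cup\{u\}$ omits $u$. In any model, $\sum_{w\in W'}t_w$ is uniform and jointly independent of $X$ and the remaining $t_w$. Hence $B\perp X$. Likewise $B\perp X'$, so $M$ runs forever.

Conversely, draw the $t_w$, and then draw $(X,X')$ from its conditional law given $B$ in Lemma 2. Consider any $T\subseteq[m]$.

- If $T\supseteq W\cup\{u,v\}$, its nonempty blocks lie in one part.
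- If $T$ omits $u$ or $v$, its blocks are mutually independent.
- Otherwise $T$ omits a member of $W$. Then the pair $(X,X')$ and the individual $t_w$ in $T$ are mutually independent, and $u,v$ lie in one part.

So Lemma 4 gives $\Sigma$.

**(B)** *The graph $H$ has an induced cycle $x,u,v,y$.*

Put $V_u=X$ and $V_v=X'$. Let $V_x$ and $V_y$ be copies of a uniform $B$, and impose $\Gamma$. The only nonempty subsets of the cycle that are not linked are $\{x,v\}$ and $\{y,u\}$. By Lemma 4, $\Sigma$ says exactly that $B\perp X'$ and $B\perp X$. Apply Lemma 2.

**(C)** *Some linked set $S$ with $|S|\ge3$ has no linked proper subset other than singletons.*

On these blocks, $\Sigma$ says exactly that every $|S|-1$ of them are mutually independent. Apply Lemma 3.

Now suppose some linked set is disconnected in $H$, and take a minimal one, $S$. Then $|S|\ge3$. If $S$ contains no edge, (C) holds. If it contains an edge $uv$, then (A) holds with $W=S\setminus\{u,v\}$. Indeed, if $S\setminus\{u\}$ or $S\setminus\{v\}$ were linked, it would be connected by minimality, and then $S$ would be connected.

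We may therefore assume that the linked sets are exactly the connected sets. An induced path $x,u,v,y$ gives (A) with $W=\{x,y\}$. An induced four-cycle gives (B). If there is neither, every connected induced subgraph has a vertex adjacent to all its other vertices [Wolk, 1962].

In this last case, for $Y\subseteq[m]$ let $(\ast_Y)$ say that the parts of every subset of $Y$ are mutually independent. Take a component $S$ of $Y$ and a vertex $v$ adjacent to the rest of $S$. Whenever $v\in T\subseteq Y$, the set $T\cap S$ is a single part of $T$. Hence $(\ast_Y)$ is equivalent to $(\ast_{Y\setminus\{v\}})$ together with the statement $S\perp Y\setminus S$, whose scope is $Y$. Iterating from $Y=[m]$ shows that $\Sigma$ is equivalent to a nested pattern. ∎

### 4.4 Graphical Patterns

Let $\Sigma$ be graphical. Among the maximal ancestral graphs with pattern $\Sigma$, fix one, $G$, with the fewest bidirected edges.

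**Lemma 5.** *If $G$ has no bidirected edge, then $\Sigma$ is equivalent to a nested pattern.*

*Proof.* We follow the induction of Lauritzen et al. [1990]. List the set $R$ of parentless vertices first, and then the other vertices in topological order. Keep the statements of $\Sigma$ with scope $R$. For each later vertex $w$, keep the statement that $w$ is independent of its other predecessors given its parents. These statements are nested. We show that they imply every $I\perp J\mid K$ in $\Sigma$.

If the scope lies in $R$, we can enlarge $I$ and $J$ to obtain a separation with scope $R$. Otherwise enlarge them until the scope is closed, and induct on its last vertex $w$.

If $w\in K$, the clique $\{w\}\cup\mathrm{pa}(w)$ misses one side, say $J$. Moving $w$ into $I$ then gives a separation that implies the original statement. So assume $w\in I$. Then $\mathrm{pa}(w)\subseteq I\cup K$, and the statement kept for $w$ gives $w\perp J\mid K\cup(I\setminus\{w\})$. Induction gives $I\setminus\{w\}\perp J\mid K$. Together these give $I\perp J\mid K$. ∎

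**Lemma 6.** *If $G$ has a bidirected edge, there are an edge $u\leftrightarrow v$ and vertices $x,y\notin\{u,v\}$ such that:*

- *(a) $\Sigma$ contains statements $x\perp v\mid K$ with $u\notin K$, and $y\perp u\mid K'$ with $v\notin K'$;*
- *(b) no statement of $\Sigma$ whose scope contains $u$ and $v$ has members of $\{u,v,x,y\}$ in both $I$ and $J$;*
- *(c) either $x=y$, or $x$ is adjacent to $u$ and $y$ is adjacent to $v$.*

*Proof.* Choose $u\leftrightarrow v$ so that $Z=\mathrm{an}(\{u,v\})$ is maximal under inclusion. Let $D_0$ be the district of $Z$ containing $u$ and $v$, and put
$$N=\{a: a\mathrel{*\!\!\to}b\text{ for some }b\in D_0\}\supseteq D_0 .$$

*Step 1: if $a\in N\setminus\{u,v\}$, then $u,v\notin\mathrm{an}(a)$.*

Suppose $v\in\mathrm{an}(a)$. If $a\in Z$, then $v\in\mathrm{an}(u)$ or $v$ lies on a directed cycle, and both are impossible. So $a\notin Z$, and its edge into $D_0$ has the form $a\leftrightarrow b$.

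Now $a$ and $u$ lie in one district of $\mathrm{an}(\{a,u\})\supseteq Z$, so they are adjacent by maximality of $G$. The edge is neither $a-u$ nor $a\to u$, since $a\notin Z$. It is not $u\to a$, since that would give $b\in Z\subseteq\mathrm{an}(a)$. Hence $a\leftrightarrow u$, contradicting the choice of $Z$. The case $u\in\mathrm{an}(a)$ is symmetric.

*Step 2: some vertex of $N\setminus\{v\}$ is not adjacent to $v$.*

Suppose otherwise. By Step 1,
$$a\mathrel{*\!\!\to}v\quad\text{for all }a\in N\setminus\{v\}.\tag{3}$$
So every parent of $D_0$ lies in $D_0$ or is a parent of $v$. It follows that $D_0\cup\mathrm{an}(v)$ is closed, and hence equals $Z$.

Form $G'$ by replacing every edge $a\leftrightarrow v$ with $a\in Z$ by $a\to v$. This removes at least one bidirected edge. We show that $G'$ is ancestral and has pattern $\Sigma$. As it has the same adjacencies as $G$, it is then maximal, contradicting the choice of $G$. Below, $\mathrm{an}$ and $\mathrm{pa}$ refer to $G$.

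No arrowhead has been added. So if $G'$ is not ancestral, it has an edge $a\mathrel{*\!\!\to}b$ where $b$ has newly become an ancestor of $a$. This requires $v\in\mathrm{an}(a)$ and $b\in Z\setminus\mathrm{an}(v)\subseteq D_0$. Then $a\in N$, and (3) forces $a=v$. But $G'$ has no edge $v\mathrel{*\!\!\to}b$ with $b\in Z$. Thus $G'$ is ancestral.

To compare the patterns, take disjoint $I,J,K$ and let $Y=\mathrm{an}(I\cup J\cup K)$. If $v\notin Y$, the relevant augmented graph is unchanged. Otherwise the corresponding closed set of $G'$ is $Y'=Y\cup Z$, and $Y'\setminus Y\subseteq D_0$. Let $D$ be the district of $v$ in $G[Y']$, and let $Q=D\cup\mathrm{pa}(D)$.

Take a bidirected path in $D$ from $v$ to any vertex of $D\setminus D_0$, and let $a$ follow its last vertex in $D_0$. Then $a\in N\setminus Z$, so (3) gives $a\leftrightarrow v$, and this edge survives in $G'$. From $a$ onward the path lies in $Y\setminus D_0$. Hence $D\setminus D_0$ lies in the district of $v$ in both $G[Y]$ and $G'[Y']$.

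Every other vertex of $Q$ is a parent of $D\setminus D_0$ or belongs to $N$. By (3), the district of $v$ therefore contributes the clique $Q\cap Y$ for $G[Y]$, and the clique $Q$ for $G'[Y']$. Other districts inside $D$ contribute subsets of these cliques. Districts outside $D$, and undirected edges, contribute the same edges to both augmented graphs, all within $Y$.

Thus the second augmented graph arises from the first by enlarging one clique with vertices that have no other neighbors. This does not affect separation among subsets of $Y$, which completes Step 2.

*Step 3.* By Step 2 and symmetry, there are $x,y\in N\setminus\{u,v\}$ with $x$ not adjacent to $v$ and $y$ not adjacent to $u$. If one of them is adjacent to neither $u$ nor $v$, use it for both. This gives (c).

For (a), take $K=\mathrm{an}(\{x,v\})\setminus\{x,v\}$. It omits $u$, by Step 1 and because $u\leftrightarrow v$. Define $K'$ symmetrically.

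For (b), consider any closed set containing $u$ and $v$. All members of $N$ in that set lie in the clique of the district containing $D_0$, so no two of them are separated. ∎

*Proof of Theorem 4(2) for graphical patterns.* By Lemma 5, $G$ has a bidirected edge. Take $u,v,x,y$ from Lemma 6.

If $x=y$, put $V_u=X$, $V_v=X'$ and $V_x=B$, with $B$ uniform, and impose $\Gamma$. By (a) and (b), $\Sigma$ says exactly that $B\perp X$ and $B\perp X'$. Apply Lemma 2.

If $x\ne y$, require $t_1,t_2\in\mathbb Z_3$ to be jointly uniform, and impose $\Gamma$ with $B=t_1+t_2$. Using copies of $t_1$ and $t_2$, put
$$V_x=t_1,\quad V_y=t_2,\quad V_u=(X,t_1),\quad V_v=(X',t_2).$$
In any model, (a) gives $t_1\perp(X',t_2)$, either outright or conditionally on $t_2$. Since $t_1\perp t_2$, it holds outright in both cases. Hence $B\perp X'$. Symmetrically $B\perp X$, so $M$ runs forever.

Conversely, draw $t_1,t_2$ and then $(X,X')$ given $B$, as before. Then $V_y\perp(V_u,V_x)$ and $V_x\perp(V_v,V_y)$. Consider a statement of $\Sigma$ with nonempty blocks on both sides. By (b) its scope omits $u$ or $v$, say $v$. By (c), $u$ and $x$ are not on opposite sides. So $V_y$ is the only nonempty block on one side, and the statement follows from $V_y\perp(V_u,V_x)$. ∎

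### 4.5 Boolean Relations in an Open Universe

In an open universe, frequencies can take the place of continuous variables.

**Corollary 1.** *Let $\Sigma$ be unconditional and not equivalent to a nested pattern. Then satisfiability is undecidable for knowledge bases with only unary Boolean relations whose independence constraints are those of $\Sigma$. Here each block consists of all ground terms of a set of relation symbols.*

*Proof.* Take an instance of $\mathrm{SAT}(\Sigma)$ and rescale its variables to $[0,1]$. Turn logical inequalities into equations using bounded slack variables, and replace each equation $h=0$ by $e(h^2)=0$. Only expectation constraints remain.

Introduce a Boolean symbol $P_v$ for each variable $v$, in the same block as $v$. Replace each monomial $v_1\cdots v_j$ by $P_{v_1}(x_1)\cdots P_{v_j}(x_j)$, quantifying over distinct names.

Given a model of the instance, draw its variables. Then draw all the $P_v(a)$ independently, each with bias $v$. This satisfies the new knowledge base.

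Conversely, take a model of the new knowledge base. The frequencies of the $P_v$ among the first $n$ names satisfy $\Sigma$ exactly, and satisfy the expectation constraints up to $O(1/n)$. Unconditional independence is preserved under weak limits, so a limit point of their laws is a model of the instance. ∎

## 5 Efficient Reasoning with Independence in Open Universes

We return to the full language of Section 3.1. Ge et al. average over renamings and then ground with as many generic names as the rank. Both steps need to change.

**Example 2.** For Boolean $R$ and all $x\ne y$, assert $R(x,y)+R(y,x)=1$ and $R(x,y)\perp R(y,x)$. Any fixed linear order is a model. Independence forces $e(R(x,y))\in\{0,1\}$, so no model is invariant under renaming.

**Example 3.** Assert $\forall\, P(x)^2=1$ and $\forall\, x\ne y\supset e(P(x)P(y))\le-1$. The rank is two. With two names there is a model, in which $P(a)=-P(b)$. With three names there is a degree-two refutation, since
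$$e\big((P(a)+P(b)+P(c))^2\big)\le3-6<0.$$
Thus Theorem 4 of Ge et al. [2025], restated in Ge et al. [2026], fails even without independence. Its proof does not check positivity of the larger moment matrices.

### 5.1 Refutations and Satisfiability

Let $\mathcal R$ be the real polynomial ring with an indeterminate $e(\mu)$, of degree $\deg\mu$, for each nonconstant ground monomial $\mu$. A *mixed polynomial* is a polynomial in ground terms with coefficients in $\mathcal R$. Its monomials have the form $\mu_0\,e(\mu_1)\cdots e(\mu_j)$. Extend $e$ to an $\mathcal R$-linear map from mixed polynomials to $\mathcal R$, with $e(1)=1$.

The *inequality axioms* $g\ge0$ are:

- $1\ge0$, and the ground logical and expectation inequalities of $\Delta$;
- $1\pm\nu\ge0$ for every mixed monomial $\nu$;
- $e(1_{c_1})\cdots e(1_{c_j})\ge0$ for assignments $c_i$ to Boolean ground terms.

The *equality axioms* $h=0$ are the ground logical and expectation equalities of $\Delta$, and the equations (1).

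**Definition 3.** A *degree-$d$ refutation* is an identity in $\mathcal R$,
$$\sum_ie(p_i^2g_i)+\sum_je(q_jh_j)=-1,\tag{4}$$
where $p_i,q_j$ are mixed polynomials and each $p_i^2g_i$ and $q_jh_j$ has degree at most $d$. It may use any number of names. A *degree-$d$ pseudomodel* is a linear functional $L$ on the elements of $\mathcal R$ of degree at most $d$ such that $L(1)=1$, $L(e(p^2g))\ge0$ and $L(e(qh))=0$ for all such products.

A pseudomodel imitates a random choice of *model*. Averaging such choices preserves the independence within each model, which avoids the difficulty in Example 2.

**Lemma 7.** *There is no degree-$d$ refutation if and only if there is a degree-$d$ pseudomodel invariant under renaming.*

*Proof.* A pseudomodel rules out (4). Conversely, the left sides of (4) form a convex cone containing $1\pm\nu$ for every monomial $\nu\in\mathcal R$ of degree at most $d$. So $1$ is an order unit of this cone. If the cone omits $-1$, the M. Riesz extension theorem gives a pseudomodel.

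Pseudomodels take values in $[-1,1]$ on monomials, so they form a compact convex set. Average one over the permutations of the first $n$ generic names, and take a limit point as $n\to\infty$. Each monomial mentions finitely many names, so the limit is invariant under all renamings. ∎

### 5.2 Lifted Sum-of-Squares

Fix an invariant linear functional $L$ and an inequality axiom $g$. Treat the names in $g$ as constants. The conditions $L(e(p^2g))\ge0$ say that the infinite matrix
$$K(\nu,\nu')=L(e(g\nu\nu'))$$
is positive semidefinite. Its indices are the mixed monomials with $\deg(g\nu^2)\le d$.

Let $T$ be a set of generic names occurring in both $\nu$ and $\nu'$. Define $K_T(\nu,\nu')$ by replacing the generic names of $\nu'$ outside $T$ with distinct fresh names, and then applying $K$. For monomials that contain every name of a set $S$, put
$$N_S(\nu,\nu')=\sum_{T\subseteq S}(-1)^{|S\setminus T|}K_T(\nu,\nu').$$
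This depends only on the classes of $\nu$ and $\nu'$ under renamings that fix $S$ pointwise. After repeated rows and columns are removed, $N_S$ is a finite matrix.

**Lemma 8.** *The matrix $K$ is positive semidefinite if and only if every $N_S$ is.*

*Proof.* Let $U$ be the set of generic names common to $\nu$ and $\nu'$. Möbius inversion gives
$$K(\nu,\nu')=K_U(\nu,\nu')=\sum_{S\subseteq U}N_S(\nu,\nu').$$
So $K$ is the sum of the matrices $N_S$, each extended by zeros. This proves one direction.

For the other, suppose that $K$ is the Gram matrix of vectors $\mathbf v_\nu$. Fix finitely many monomials containing $S$. For $1\le j\le n$, choose fresh copies $a^j$ of their generic names. For $T\subseteq S$, let $\nu^{T,j}$ result from replacing each generic name $a\notin T$ in $\nu$ by $a^j$. Put
$$\mathbf u_\nu=\frac1n\sum_{j=1}^n\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbf v_{\nu^{T,j}}.$$
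For $j\ne j'$, the vectors of $\nu^{T,j}$ and $\nu'^{\,T',j'}$ have inner product $K_{T\cap T'}(\nu,\nu')$. The terms with $j=j'$ contribute $O(1/n)$. Hence
$$\langle\mathbf u_\nu,\mathbf u_{\nu'}\rangle\longrightarrow\sum_{T,T'\subseteq S}(-1)^{|S\setminus T|+|S\setminus T'|}K_{T\cap T'}(\nu,\nu')=N_S(\nu,\nu').$$
The last equality holds because each name outside $T\cap T'$ contributes a factor $-1-1+1=-1$. Thus $N_S$ is a limit of Gram matrices. ∎

**Theorem 5.** *Fix $d$ and a bound $k$ on rank and arity. From $\Delta$ one can construct in polynomial time a semidefinite program that is infeasible if and only if $\Delta$ has a degree-$d$ refutation over the infinite universe.*

*Proof.* By Lemma 7 it suffices to describe the invariant pseudomodels. Use one unknown for each renaming class of monomials of $\mathcal R$ of degree at most $d$. Impose $L(1)=1$, and impose $L(e(\nu h))=0$ for one pair $(\nu,h)$ from each class. For one $g$ from each class and one $S$ of each size, impose $N_S\succeq0$. Lemma 8 shows that this program is exact.

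Each axiom or mixed monomial of degree at most $d$ mentions at most $kd$ generic names. All representatives can therefore be found using the constants and $O(kd)$ generic names. With $c$ constants and $\rho$ relation symbols, there are at most $\rho(c+O(kd))^k$ ground terms on these names. So there are polynomially many relevant monomials and axioms. Their classes can be computed by trying all permutations of the $O(kd)$ generic names. ∎

### 5.3 Soundness and Completeness

**Theorem 6.** *A knowledge base with independence constraints has no model if and only if it has a refutation of some finite degree.*

*Proof.* Evaluating (4) at the moments of a model makes its left side nonnegative. This proves soundness.

Suppose there is no refutation. By Lemma 7 and compactness, there is a functional $L$ on $\mathcal R$ that is a pseudomodel of every degree. By Theorem 2, $L$ is expectation over a random assignment $\xi$ of numbers to the indeterminates $e(\mu)$.

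Let $p$ be a rational polynomial in ground terms. For every $q\in\mathcal R$ and all axioms $g,h$,
$$L\big(q^2e(p^2g)\big)=L\big(e((qp)^2g)\big)\ge0,\qquad L\big(q^2e(h^2)\big)=0.$$
By Theorem 2, $e(p^2g)\ge0$ and $e(h^2)=0$ hold at almost every $\xi$. There are countably many such conditions, so some $\xi$ satisfies all of them. By continuity it also satisfies them for real $p$.

Apply Theorem 2 again, to the functional sending $\mu$ to the value of $e(\mu)$ at $\xi$. We obtain a distribution of the ground terms that satisfies the logical constraints and has moments $\xi$. These moments satisfy the expectation constraints and (1), so the distribution is a model. ∎

### 5.4 The Power of a Fixed Degree

Let $Z$ be a set of at most $w$ Boolean ground terms. A *local equation* on $Z$ has the form $F=0$, where $F$ is a polynomial of ordinary degree at most $w$ in the indeterminates $e(\mu)$, with $\mu$ multilinear in $Z$.

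A *width-$w$ derivation* is a sequence of local equations. Each is an equality axiom, or is a local equation on some $Z$ that holds in every distribution on $\{0,1\}^Z$ satisfying the earlier equations that are local on $Z$. This allows every sound equational rule of bounded size, including Bayes' rule and the semigraphoid rules. The next proof extends the idea of Berkholz [2018] of propagating vanishing squares.

**Theorem 7.** *For every $w$ there is a $d$ such that, for every $\Delta$, each degree-$d$ pseudomodel satisfies $L(F)=0$ for every equation $F=0$ with a width-$w$ derivation of any length.*

*Proof.* By Cauchy–Schwarz, $L(f^2)=0$ implies $L(fq)=0$ whenever $f,q\in\mathcal R$ have degree at most $d/2$. We prove $L(F^2)=0$ by induction along the derivation. For axioms this holds by definition.

At an inference step, keep a maximal linearly independent set of premises $F_j$. Their number is bounded in terms of $w$. The distributions on $\{0,1\}^Z$ are described by the inequalities $e(1_c)\ge0$. So Theorem 3 gives
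$$F^{2N}+\sum_\pi\sigma_\pi\pi=\sum_jq_jF_j,$$
with degrees bounded in terms of $w$ alone, where each $\pi\ge0$ is an axiom. After multiplying by an even power of $F$, we may assume that $N$ is a power of two.

For $d$ large enough in terms of $w$, $L$ vanishes on the right side and is nonnegative on each term on the left. Hence $L(F^{2N})=0$. Repeated use of Cauchy–Schwarz with $q=1$ gives $L(F^2)=0$, and then $L(F)=0$. ∎

In particular, if $e(f)=\gamma$ is derivable in width $w$, then adding $e(f)\ge\gamma+\varepsilon$ or $e(f)\le\gamma-\varepsilon$ yields a degree-$d$ refutation, for every $\varepsilon>0$.

### 5.5 Discussion of Tractability

Exact feasibility of each program in Theorem 5 is decidable. By Theorem 6, unsatisfiability is therefore recursively enumerable. So for every unconditional pattern in Theorem 4(2), $\mathrm{SAT}(\Sigma)$ is $\Pi^0_1$-complete, and no computable function of the instance bounds the refutation degree.

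The unknowns of our programs lie in $[-1,1]$. In time polynomial in the program size and $\log(1/\varepsilon)$, the ellipsoid method either establishes infeasibility or finds an $\varepsilon$-feasible point. This is the sense of polynomial time used by Ge et al. Exact semidefinite feasibility is not known to be polynomial [O'Donnell, 2017], and Theorem 7 concerns the exact program.

## 6 Comparison to Other Models

| Logic | Independence | Continuous variables | Open universe |
|---|---|---|---|
| Polynomial probability logic [Ibeling et al., 2023] | ✓ | ✗ | ✗ |
| Moment polynomials [Klep et al., 2023] | through moment identities | ✓ | ✗ |
| Lifted sum-of-squares [Ge et al., 2025] | ✗ | ✓ | ✓ |
| Section 5 | ✓ | ✓ | ✓ |

*Table 1: Features of related logics.*

**Moment constraints.** Finitely many polynomial conditions on moments leave ground reasoning decidable, by Theorem 1. Independence of continuous variables imposes infinitely many. Theorem 4 identifies the patterns for which this difference causes undecidability.

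**Hidden variables.** A Bayesian network whose hidden variables are included as blocks of given dimension is nested, and hence decidable. A common simplification keeps only the independences among the observed variables. By Theorem 4, this makes exact reasoning undecidable unless the remaining pattern is itself equivalent to a nested one.

## 7 Future Work and Conclusion

For unconditional and graphical patterns, exact reasoning about expectation is decidable precisely when the pattern can be nested. Fixed-degree sum-of-squares reasoning remains of polynomial size for all the independence constraints of Section 3.1, even over infinitely many objects, and it is complete in the limit.

Two limitations remain. We have not classified conditional patterns that are not graphical, although Lemma 1 covers the nested ones. Also, the logic of Section 5 conditions only on Boolean terms. Independence given a continuous variable is not preserved under weak limits, so our completeness argument would need further assumptions in that case.
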